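# A Short Proof of the Co-membership Bound for Tight Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight community detection (Deng et al., 2024) repeats spectral clustering on random row samples of an adjacency matrix and averages the resulting co-membership matrices. Its main theorem bounds the error on $n$ tight nodes by $O(1/(n\rho_n))$, where $\rho_n$ is the edge density, and the variance after $L$ repetitions by $O(1/(Ln\rho_n))$. The published proof quotes a sharp graph concentration inequality, a subspace perturbation theorem and a k-means lemma. We give a short proof that quotes none of them. The key step multiplies the edges by random complex phases, after which the closed walks of the trace method can be counted directly. We also show that the printed statement needs two corrections, and we prove the corrected statement on a wider range of parameters than the published argument reaches.

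## 1. Introduction

Spectral clustering recovers the communities of a stochastic block model from a few leading singular vectors (Rohe et al., 2011; Lei & Rinaldo, 2015). Many networks also contain scattered nodes, which belong to no community (Cai & Li, 2015). For such networks, Deng et al. (2024) proposed tight community detection (TCD), based on the row sub-sampling of Chen & Lei (2018). Their Theorem 4.6 states that the averaged co-membership matrix is accurate on the tight nodes. We know of no proof other than theirs.

Most of the difficulty lies in one quoted inequality: a random graph whose expected degrees are $O(d)$, with $d=\Omega(\log n)$, satisfies $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt d)$ with high probability. The matrix Bernstein inequality loses a factor $\sqrt{\log n}$ here. Lei & Rinaldo (2015) obtain the sharp order by the Kahn–Szemerédi method (Friedman et al., 1989; Feige & Ofek, 2005; see also Zhou & Zhu, 2026). That method needs a net, a split into light and heavy pairs, a discrepancy estimate and a dyadic case analysis. A shorter route, due to Bandeira & van Handel (2016), compares trace moments with those of a smaller Gaussian matrix and then applies Slepian's lemma and Gaussian concentration. More recently, Bandeira et al. (2026) approach matrix concentration through operators on Fock spaces.

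In this work, we prove the theorem from elementary facts in three steps.

1. **Concentration.** Random phases cancel every walk that does not cross each edge equally often in both directions. We encode the remaining walks so that half of their steps are forced. No net, discrepancy estimate, Gaussian process or auxiliary operator is needed.
2. **Singular vectors.** Adding two inequalities controls the spectral embedding, even when scattered nodes have much larger degrees than tight nodes.
3. **Clustering.** One use of Cauchy–Schwarz shows that no two communities share a k-means center. This step also handles the scattered nodes, which give the population embedding $K+1$ distinct rows. The k-means lemma of Lei & Rinaldo (2015), used in the published proof, allows only $K$.

Several ingredients are borrowed. Symmetrization is standard. Walk encodings appear in Füredi & Komlós (1981), Sinai & Soshnikov (1998) and Seginer (2000), and charging only the edges that discover new nodes follows Lemma 2.5 of Bandeira & van Handel (2016). Recording a matching by opening times and positions is a classical device (Flajolet, 1980), and is the combinatorial counterpart of creation and annihilation on Fock space. The second step is the residual argument of Wedin (1972), and counting badly perturbed rows follows Rohe et al. (2011) and Lei & Rinaldo (2015). Our contributions are the combination of phases with one ordered pile per node, and the treatment of scattered nodes in the last two steps.

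## 2. Model Setup

**General stochastic block model.** The network has $N=n+m$ nodes. The tight nodes $\mathcal T=\{1,\dots,n\}$ are divided into communities $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$, with membership matrix $\mathbf\Theta\in\{0,1\}^{n\times K}$. The other $m$ nodes form the scattered set $\mathcal S$.

The adjacency matrix $\mathbf A=(a_{ij})$ is symmetric, has zero diagonal, and has independent Bernoulli entries above the diagonal. Distinct nodes $i\in G_k$ and $j\in G_{k'}$ are joined with probability $\mathbf B_{kk'}$. Let $\xi$ be the largest probability of an edge with an endpoint in $\mathcal S$, with $\xi=0$ if $m=0$.

**Signal and noise.** We write

$$
\mathbf P_0=\begin{pmatrix}\mathbf\Theta\mathbf B\mathbf\Theta^\top&\mathbf 0\\ \mathbf 0&\mathbf 0\end{pmatrix},\qquad \mathbf W=\mathbf A-\mathbf P_0 .
$$

## 3. Tight Community Detection

The theorem concerns the following part of TCD. The first two steps are repeated for $l=1,\dots,L$, each time with fresh randomness independent of $\mathbf A$.

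**Network sub-sampling.** Draw a uniformly random set $R_l$ of $\tilde N$ nodes and keep the corresponding rows of $\mathbf A$.

**Intermediate community detection.** Let $\hat{\mathbf U}\in\mathbb R^{N\times K}$ hold the $K$ leading right singular vectors of this submatrix. Choose $K$ centers whose k-means cost on the rows of $\hat{\mathbf U}$ is at most $1+\epsilon$ times the optimum, for a fixed $\epsilon\in[0,1)$. Label each node by its nearest center, breaking ties by the smallest index. This covers exact k-means and the approximation scheme of Kumar et al. (2004) invoked by Deng et al.

**Average co-membership matrix.** Set $\mathbf C^{(l)}_{ij}=1$ if $i$ and $j$ share a label in repetition $l$, and $\mathbf C^{(l)}_{ij}=0$ otherwise. Put $\bar{\mathbf C}=L^{-1}\sum_l\mathbf C^{(l)}$.

## 4. Theoretical Properties

The first four assumptions are those of Deng et al. (2024).

**Assumption 4.1** (Tight edges). $\mathbf B=\rho_n\mathbf B_0$, where $\mathbf B_0$ is a fixed invertible $K\times K$ matrix and $\rho_n=\Omega(\log n/n)$.

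**Assumption 4.2** (Scattered edges). $m\xi^2=O(\rho_n)$.

**Assumption 4.3** (Number of scattered nodes). $m\le\min_k n_k$.

**Assumption 4.4** (Community structure). The network follows the model of Section 2.

Their proof uses two further conditions without listing them. We state the first as it is used there, and the second in a weaker form.

**Assumption 4.5** (Sizes). For a fixed $\gamma>0$, $\min_k n_k\ge\gamma n$ and $\tilde N\ge\gamma N$.

Equation (4) of Deng et al. takes the $K$th singular value of the sampled rows of $\mathbf P_0$ to be $\Omega(n\rho_n)$. That singular value is $O(\rho_n(\tilde N\min_k n_k)^{1/2})$, so their step already requires Assumption 4.5.

**Assumption 4.6** (No dominant hubs). $\xi\le c_0\,n\rho_n^2$, for a sufficiently small constant $c_0>0$.

The published proof bounds $\sqrt{N(\rho_n+\xi)}$ by $O(\sqrt{n\rho_n})$, which requires $\xi=O(\rho_n)$. Assumption 4.6 allows $\xi$ to be larger by a factor of order $n\rho_n$. For large $n$ it follows from Assumption 4.2 whenever $mn^2\rho_n^3\to\infty$. Proposition 5.1 shows that the theorem is false without it.

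The following lemma is the core of the proof. The inequality is known up to constants, and what we add is its derivation.

**Lemma 4.7** (Graph concentration). *Let $\mathbf A$ be the adjacency matrix of a random graph on $N$ nodes with independent edges and all expected degrees at most $\Delta$. For every integer $r\ge1$,*

$$
\mathbb P\left(\|\mathbf A-\mathbb E\mathbf A\|>13\sqrt{\Delta+r}\right)\le Ne^{-2r}.
$$

We prove Lemma 4.7 in Appendix B.1. It leads to the main theorem.

**Theorem 4.8** (Theorem 4.6 of Deng et al., 2024, corrected). *Under Assumptions 4.1–4.6, there is a constant $C$ such that, for every $L\ge1$, with probability at least $1-1/(2N)$,*

$$
\frac{2}{n(n-1)}\sum_{1\le i\ne j\le n}\left|\bar{\mathbf C}_{ij}-(\mathbf\Theta\mathbf\Theta^\top)_{ij}\right|\le\frac{C}{n\rho_n}. \tag{1}
$$

*There is also an event $\mathcal E$, determined by $\mathbf A$ and of probability at least $1-1/(2N)$, on which*

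$$
\frac{2}{n(n-1)}\sum_{1\le i\ne j\le n}\operatorname{Var}(\bar{\mathbf C}_{ij}\mid\mathbf A)\le\frac{C}{Ln\rho_n}. \tag{2}
$$

*The same event satisfies*

$$
\frac{2}{n(n-1)}\sum_{1\le i\ne j\le n}\operatorname{Var}(\bar{\mathbf C}_{ij}\mid\mathcal E)\le\frac{C}{n\rho_n}. \tag{3}
$$

*The constants $C$ and $c_0$ depend only on $\mathbf B_0$, $\gamma$, $\epsilon$ and the constants implicit in Assumptions 4.1 and 4.2.*

The proof is completed in Appendix B.3. Deng et al. print (2) with conditioning on $\mathcal E$. Their calculation treats the repetitions as independent, which is valid given $\mathbf A$ but not given $\mathcal E$ alone. Thus (2) is the variance reduction that their calculation describes. For bounded $L$, their printed form follows from (3). For unrestricted $L$ it is false, by Proposition 5.2.

## 5. Counterexamples

This section justifies the two corrections and is not used in the proof of Theorem 4.8.

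**Setup.** Let $n$ be even and take

$$
K=m=2,\quad n_1=n_2=\frac n2,\quad \tilde N=\frac N2,\quad \rho_n=\frac{\log n}{2n},\quad \mathbf B_0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
$$

Every edge with a scattered endpoint has probability $\xi\le\sqrt{\rho_n}$. Assumptions 4.1–4.5 hold.

**Proposition 5.1** (Hubs). *If $\xi/(n\rho_n^2)\to\infty$ and $L=1$, the left side of (1) exceeds $1$ with probability at least $1/4-o(1)$.*

The choice $\xi=\sqrt{\rho_n}$ is one example. Hence the order of the bound in Assumption 4.6 cannot be increased in general. Cai & Li (2015) showed a related failure of spectral clustering by simulation.

**Proposition 5.2** (Conditioning). *Let $\xi=\rho_n$. For every large even $n$ there is $v_n>0$ such that $\sum_{1\le i\ne j\le n}\operatorname{Var}(\bar{\mathbf C}_{ij}\mid\mathcal F)\ge v_n$ for every $L$ and every event $\mathcal F$ determined by $\mathbf A$ with $\mathbb P(\mathcal F)\ge1-1/(2N)$.*

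Averaging therefore does not remove the variance that comes from the graph itself. Both propositions are proved in Appendix C.

## 6. Discussion

The proof keeps the rates, the probability $1-1/(2N)$, the sparsity range $\rho_n=\Omega(\log n/n)$ and the range $m\le\min_k n_k$ of the original theorem. It also accounts for sub-samples that nearly miss a community, so $L$ is unrestricted. Like the original, Theorem 4.8 assumes that $K$ is known and concerns only pairs of tight nodes. It does not show that the later search step of TCD identifies the scattered nodes.

## A. Preliminary Notations and Lemmas

### A.1. Details of Notation

| Notation | Description |
|---|---|
| $d$ | $n\rho_n$, so that $d=\Omega(\log n)$ and $d=O(n)$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, and Frobenius norm |
| $\sigma_K(\cdot)$ | $K$th largest singular value |
| $\mathbf U$ | $N\times K$ matrix with orthonormal columns $\mathbf 1_{G_k}/\sqrt{n_k}$ |
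| $\mu_k$ | $e_k/\sqrt{n_k}$, the row of $\mathbf U$ at a node of $G_k$ (scattered rows are zero) |
| $C$ | a constant that may change between occurrences |

A set $R$ of nodes is *representative* if $|R\cap G_k|\ge\gamma^2n/2$ for every $k$. Note that $N\le2n$. We assume throughout that $n$ exceeds a sufficiently large constant. For smaller $n$, Theorem 4.8 holds with $\mathcal E$ the whole space after enlarging $C$.

Besides the singular value decomposition and the inequalities of Jensen, Markov and Cauchy–Schwarz, we use two textbook facts.

- Weyl's inequality: $\sigma_K(\mathbf M+\mathbf M')\ge\sigma_K(\mathbf M)-\|\mathbf M'\|$.
- The sampling bound of Hoeffding (1963): for a fixed set $G$, a uniformly random $\tilde N$-set $R$ and $t>0$, we have $\mathbb P(|R\cap G|\le\tilde N|G|/N-t)\le e^{-2t^2/\tilde N}$.

### A.2. Useful Lemmas

The following lemmas hold under the assumptions of Theorem 4.8 and are proved in Appendix B.2. The first defines $\mathcal E$, and the other two are deterministic.

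**Lemma A.1** (Noise). *There is an event $\mathcal E$, determined by $\mathbf A$ and of probability at least $1-1/(4N)$, on which*

$$
\|\mathbf W\|\le C_1\sqrt{d+n\xi}\qquad\text{and}\qquad\|\mathbf Wy\|\le C\sqrt{nd}\,\|y\|_\infty
$$

*for every $y$ supported on $\mathcal T$. The constant $C_1$ does not depend on $c_0$.*

**Lemma A.2** (Singular vectors). *On $\mathcal E$, for every representative sample there is an orthogonal matrix $\mathbf Q$ with $\|\hat{\mathbf U}\mathbf Q-\mathbf U\|_F^2\le C/d$.*

**Lemma A.3** (k-means with scattered nodes). *If $\mathbf Q$ is orthogonal and $\delta=\|\hat{\mathbf U}\mathbf Q-\mathbf U\|_F$ is small enough in terms of $\epsilon$, then at most $Cn\delta^2$ tight nodes are mislabeled, up to a permutation of the labels.*

## B. Proof of Theoretical Guarantees

### B.1. Proof of Lemma 4.7

**Random phases.** Let $\mathbf A'$ be an independent copy of $\mathbf A$. Independently, let $\theta_{uv}$, $u<v$, be independent and uniform on $[-\pi/2,\pi/2]$. Define a Hermitian matrix $\mathbf Y$ with zero diagonal by

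$$
Y_{uv}=(a_{uv}-a'_{uv})\,e^{\mathrm i\theta_{uv}},\qquad u<v.
$$

Since $\mathbb E[\mathbf Y\mid\mathbf A]=\frac2\pi(\mathbf A-\mathbb E\mathbf A)$, Jensen's inequality gives

$$
\mathbb E\|\mathbf A-\mathbb E\mathbf A\|^{2r}\le(\pi/2)^{2r}\,\mathbb E\operatorname{tr}\mathbf Y^{2r}. \tag{4}
$$

The variable $a_{uv}-a'_{uv}$ is symmetric. Hence $Y_{uv}$ is uniform on the unit circle with probability $q_{uv}=\mathbb P(a_{uv}\ne a'_{uv})$, and is zero otherwise. Moreover, $\sum_vq_{uv}\le2\Delta$.

Expand the trace over closed walks of length $2r$. A walk has expectation zero unless it is *balanced*, meaning that it crosses each edge equally often in both directions. A balanced walk contributes the product of $q_{uv}$ over its distinct edges.

**Encoding a balanced walk.** Match its steps, by any fixed rule, into $r$ pairs. Each pair consists of an *advance* $u\to v$ and a later *return* $v\to u$.

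Follow the walk while keeping a pile of tickets at every node. An advance $u\to v$ inserts a ticket marked $u$ into the pile at $v$, and its matched return removes that ticket. Choose the insertion position so that the pile stays sorted by removal time, with the earliest on top. Then every return is forced: it removes the top ticket at the current node and moves to the node marked on it.

The walk and its piles can therefore be rebuilt, step by step, from a code consisting of

- the starting node;
- the set of $r$ advance times;
- for each advance, its destination and the insertion position there.

**Counting the codes.** Give an advance $u\to v$ weight $q_{uv}$ if $v$ has not yet been visited, and weight $1$ otherwise. Advances of the first kind use distinct edges, and every $q_{uv}\le1$. So the contribution of a walk is at most the product of the weights in its code.

Fix the code up to a given advance. An unvisited destination has an empty pile and offers one position, so these options have total weight at most $2\Delta$. Only advances can reach new nodes or add tickets, so at most $r$ nodes have been visited and fewer than $r$ tickets are present. A pile of $t$ tickets offers $t+1$ positions. The visited nodes thus offer fewer than $2r$ options in all.

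Summing over the advances from last to first gives

$$
\mathbb E\operatorname{tr}\mathbf Y^{2r}\le N\binom{2r}{r}(2\Delta+2r)^r\le N\,\big(8(\Delta+r)\big)^r .
$$

By (4), $\mathbb E\|\mathbf A-\mathbb E\mathbf A\|^{2r}\le N(2\pi^2(\Delta+r))^r$. Markov's inequality finishes the proof, since $2\pi^2e^2<13^2$. □

### B.2. Proofs of Lemmas A.1–A.3

*Proof of Lemma A.1.* The matrices $\mathbb E\mathbf A$ and $\mathbf P_0$ differ only on the diagonal and in scattered rows and columns. By Assumption 4.2,

$$
\|\mathbb E\mathbf A-\mathbf P_0\|_F^2\le Cn\rho_n^2+2mN\xi^2\le Cd .
$$

Apply Lemma 4.7, with $r=\lceil2\log N\rceil\le Cd$, to the whole graph and to the subgraph on $\mathcal T$. With probability at least $1-2N^{-3}\ge1-1/(4N)$,

$$
\|\mathbf W\|\le C_1\sqrt{d+n\xi}\qquad\text{and}\qquad\|\mathbf W_{\mathcal T\mathcal T}\|\le C_1\sqrt d .
$$

Call this event $\mathcal E$.

Let $y$ be supported on $\mathcal T$ with $\|y\|_\infty=1$, so that $\|y\|\le\sqrt n$. If $\xi\le\rho_n$, the first bound already gives $\|\mathbf Wy\|\le C\sqrt{nd}$. Suppose $\xi>\rho_n$. A scattered row of $\mathbf W$ has entries in $\{0,1\}$, so

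$$
|(\mathbf Wy)_i|\le\|\mathbf W_{i\cdot}\|^2\le\|\mathbf W\|^2\le Cn\xi\qquad(i\in\mathcal S).
$$

Hence $\|\mathbf Wy\|^2\le n\|\mathbf W_{\mathcal T\mathcal T}\|^2+Cmn^2\xi^2\le Cnd$. □

*Proof of Lemma A.2.* Let $\mathbf J$ be the diagonal projection onto the sample $R$. Zero rows do not affect right singular vectors, so we may work with $\mathbf{JA}$. Put $\tilde n_k=|R\cap G_k|$, and let $\mathbf V$ have orthonormal columns $\mathbf 1_{R\cap G_k}/\sqrt{\tilde n_k}$. Then

$$
\mathbf{JP}_0=\mathbf V\operatorname{diag}(\sqrt{\tilde n_k})\,\mathbf B\operatorname{diag}(\sqrt{n_k})\,\mathbf U^\top. \tag{5}
$$

Thus $\sigma_K(\mathbf{JP}_0)\ge c_1d$, where $c_1=\gamma^2\sigma_K(\mathbf B_0)/2$. Take $c_0=(c_1/(4C_1))^2$. Assumption 4.6 reads $n\xi\le c_0d^2$, so $\|\mathbf W\|\le c_1d/3$ for large $n$. By Weyl's inequality, $\sigma:=\sigma_K(\mathbf{JA})\ge2c_1d/3$.

Let $\hat{\mathbf V}$ and the diagonal matrix $\mathbf\Sigma$ hold the $K$ leading left singular vectors and singular values, so that

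$$
\hat{\mathbf U}\mathbf\Sigma=\mathbf{AJ}\hat{\mathbf V},\qquad\hat{\mathbf V}\mathbf\Sigma=\mathbf{JA}\hat{\mathbf U}.
$$

Set $\alpha=\|(\mathbf I-\mathbf{UU}^\top)\hat{\mathbf U}\|_F$ and $\beta=\|(\mathbf I-\mathbf{VV}^\top)\hat{\mathbf V}\|_F$. Multiply the two identities by $\mathbf I-\mathbf{UU}^\top$ and $\mathbf I-\mathbf{VV}^\top$, respectively. By (5), this removes $\mathbf P_0$ from both. Splitting $\hat{\mathbf V}$ along the range of $\mathbf V=\mathbf{JV}$, and $\hat{\mathbf U}$ along the range of $\mathbf U$, gives

$$
\begin{aligned}
\sigma\alpha&\le\|\mathbf{WJ}\hat{\mathbf V}\|_F\le\|\mathbf{WV}\|_F+\|\mathbf W\|\,\beta,\\
\sigma\beta&\le\|\mathbf{W}\hat{\mathbf U}\|_F\le\|\mathbf{WU}\|_F+\|\mathbf W\|\,\alpha .
\end{aligned}
$$

The columns of $\mathbf U$ and $\mathbf V$ are supported on $\mathcal T$ and have entries $O(n^{-1/2})$. Adding the two inequalities and using Lemma A.1,

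$$
\alpha+\beta\le\frac{\|\mathbf{WU}\|_F+\|\mathbf{WV}\|_F}{\sigma-\|\mathbf W\|}\le\frac{C}{\sqrt d}.
$$

Finally, take a singular value decomposition $\mathbf U^\top\hat{\mathbf U}=\mathbf O_1\operatorname{diag}(s_k)\mathbf O_2^\top$, where $0\le s_k\le1$, and put $\mathbf Q=\mathbf O_2\mathbf O_1^\top$. Then

$$
\|\hat{\mathbf U}\mathbf Q-\mathbf U\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=2\alpha^2 .\qquad\square
$$

*Proof of Lemma A.3.* Rotating rows and centers together changes neither costs nor labels, so assume $\mathbf Q=\mathbf I$. For centers $x=(x_1,\dots,x_K)$, let

$$
F(\mathbf M,x)=\Big(\sum_{i=1}^N\min_k\|\mathbf M_{i\cdot}-x_k\|^2\Big)^{1/2}.
$$

The triangle inequality gives $|F(\hat{\mathbf U},x)-F(\mathbf U,x)|\le\delta$. By Assumption 4.3, the centers $\mu_1/2,\mu_2,\dots,\mu_K$ have cost at most $(n_1+m)/(4n_1)\le1/2$ on $\mathbf U$. Fix $\kappa$ with $\sqrt{(1+\epsilon)/2}<\kappa<1$. For small $\delta$, the computed centers $x$ therefore satisfy

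$$
F(\mathbf U,x)\le\sqrt{1+\epsilon}\,\big(2^{-1/2}+\delta\big)+\delta\le\kappa .
$$

Let $x_{\tau(k)}$ be a center nearest to $\mu_k$, at distance $h_k$. Then $\sum_kn_kh_k^2\le\kappa^2$. For $k\ne k'$, Cauchy–Schwarz gives

$$
h_k+h_{k'}\le\kappa\sqrt{1/n_k+1/n_{k'}}=\kappa\,\|\mu_k-\mu_{k'}\| ,
$$

and hence

$$
\|\mu_k-x_{\tau(k')}\|\ge\|\mu_k-\mu_{k'}\|-h_{k'}\ge h_k+\frac{1-\kappa}{\sqrt n}.
$$

So $\tau$ is injective, and is therefore a permutation. A node $i\in G_k$ receives label $\tau(k)$ whenever $\|\hat{\mathbf U}_{i\cdot}-\mu_k\|<(1-\kappa)/(2\sqrt n)$. At most $4n\delta^2/(1-\kappa)^2$ tight nodes violate this inequality. □

### B.3. Proof of Theorem 4.8

*Proof.* Write $\ell(\mathbf M)$ for the left side of (1) with $\mathbf M$ in place of $\bar{\mathbf C}$. This function is convex, and it is at most $2$ on matrices with entries in $[0,1]$. A labeling with $t$ mislabeled tight nodes gives $\ell\le4t/n$.

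Let $I_l$ be the indicator that $R_l$ is not representative. It is independent of $\mathbf A$. Since $\mathbb E|R_l\cap G_k|\ge\gamma^2n$, Hoeffding's bound gives $\eta:=\mathbb EI_l\le Ke^{-\gamma^4n/4}$. By Lemmas A.2 and A.3, on $\mathcal E$,

$$
\ell(\mathbf C^{(l)})\le\frac Cd+2I_l\qquad\text{for every }l. \tag{6}
$$

By Markov's inequality, $L^{-1}\sum_lI_l\le1/d$ except with probability at most $d\eta\le1/(4N)$. Averaging (6) and using $\mathbb P(\mathcal E^c)\le1/(4N)$ proves (1).

Given $\mathbf A$, the matrices $\mathbf C^{(l)}$ are independent and identically distributed. Also, $\operatorname{Var}X\le\mathbb E(X-z)^2\le\mathbb E|X-z|$ for a random variable $X$ and a constant $z$, both in $[0,1]$. Take $z=(\mathbf\Theta\mathbf\Theta^\top)_{ij}$. On $\mathcal E$, the left side of (2) is then at most

$$
\frac1L\,\mathbb E\big[\ell(\mathbf C^{(1)})\mid\mathbf A\big]\le\frac1L\Big(\frac Cd+2\eta\Big)=O\Big(\frac1{Ld}\Big).
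$$

Likewise, the left side of (3) is at most $\mathbb E[\ell(\bar{\mathbf C})\mid\mathcal E]\le C/d+2\eta=O(1/d)$. □

## C. Additional Results

### C.1. Proof of Proposition 5.1

*Proof.* With probability $1/4-o(1)$, neither scattered node is sampled. Condition on such a sample. The estimates below hold with probability $1-o(1)$.

Split the sampled matrix by columns as $(\mathbf M_{\mathcal T},\mathbf M_{\mathcal S})$. Lemma 4.7 gives $\|\mathbf M_{\mathcal T}\|\le\|\mathbf A_{\mathcal T\mathcal T}\|=O(d)$. The $2\times2$ matrix $\mathbf M_{\mathcal S}^\top\mathbf M_{\mathcal S}$ has $\mathrm{Bin}(\tilde N,\xi)$ diagonal entries and a $\mathrm{Bin}(\tilde N,\xi^2)$ off-diagonal entry. The second singular value of the sampled matrix is therefore at least $(1-o(1))(\tilde N\xi)^{1/2}\gg d$.

It follows that $\hat{\mathbf U}_{\mathcal T}=\mathbf M_{\mathcal T}^\top\hat{\mathbf V}\mathbf\Sigma^{-1}$ has Frobenius norm $o(1)$. Every row of $\hat{\mathbf U}$ has norm at most $1$, and $\|\hat{\mathbf U}\|_F^2=2$. So both scattered rows have norm $1-o(1)$.

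Placing one center at the origin and one at a scattered row costs at most $1+o(1)$. The computed cost is thus at most $1+\epsilon+o(1)$, which stays bounded away from $2$. One computed center must have norm bounded away from zero, since otherwise the scattered rows alone would cost $2-o(1)$. The other must have norm $o(1)$, since otherwise the cost of the $n$ tight rows would diverge. All tight nodes take the label of the second center, and so $\ell(\bar{\mathbf C})=n/(n-1)>1$. □

### C.2. Proof of Proposition 5.2

*Proof.* Let $f(\mathbf A)$ be the tight block of $\mathbb E[\mathbf C^{(1)}\mid\mathbf A]$. The law of total variance gives

$$
\operatorname{Var}(\bar{\mathbf C}_{ij}\mid\mathcal F)\ge\operatorname{Var}(f_{ij}(\mathbf A)\mid\mathcal F),
$$

and the right side does not depend on $L$. For fixed $n$ there are finitely many events $\mathcal F$, and every graph has positive probability. It therefore suffices to show that $f$ is not constant on $\mathcal F$.

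Suppose that $f=\mathbf H$ on $\mathcal F$. Assumption 4.6 holds for large $n$ and $\mathcal F$ meets $\mathcal E$, so (6) gives $\ell(\mathbf H)=O(1/d)$. Hence only an $O(1/d)$ fraction of the pairs $(i,j)\in G_1\times G_2$ have $\mathbf H_{ij}\ge1/2$.

Each node is isolated with probability at least $(1-\rho_n)^N=n^{-1/2+o(1)}$. For two nodes, the joint probability is at most $(1-\rho_n)^{-1}$ times the product. By Chebyshev's inequality, both communities contain isolated nodes with probability $1-o(1)$. When they do, choose one uniformly from each. By symmetry the chosen pair $(i,j)$ is uniform on $G_1\times G_2$, so $\mathbf H_{ij}\ge1/2$ with probability $o(1)$.

On $\mathcal E$, however, a representative sample has $\sigma_2(\mathbf{JA})>0$. Isolated nodes then have zero rows in $\hat{\mathbf U}$ and receive the same label. Thus $\mathbf H_{ij}=f_{ij}(\mathbf A)\ge1-\eta$ whenever the pair exists and $\mathcal E\cap\mathcal F$ occurs. This has probability $1-o(1)$, a contradiction. □

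### C.3. The k-means Convention

Lemma A.3 needs both the condition $\epsilon<1$ and the nearest-center rule of Section 3, even without noise. Take $\hat{\mathbf U}=\mathbf U$, $K=2$ and $m=n_1=n_2$. The optimal cost is $1/2$, attained by the centers $\mu_1/2$ and $\mu_2$. Merging the two communities costs $1$, so $\epsilon=1$ would permit it. Without the nearest-center rule, one could move $\lfloor2\epsilon n_1/5\rfloor$ nodes of $G_2$ to the center $\mu_1/2$ and still remain within a factor $1+\epsilon$ of the optimum.
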